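# Cox's proportional hazards model with a growing number of strong covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dantzig selector, the refitted partial likelihood estimator and the Breslow estimator when the number $S$ of nonzero coefficients diverges and each of them stays bounded away from zero. The usual compatibility condition cannot hold in this setting. For smooth log-concave covariates, we prove that the Dantzig selector with tuning parameter $\gamma$ estimates a multiple $c_n\beta_0$ of the true value, where $c_n$ solves a digamma equation. It is $l_q$ consistent if and only if $\gamma S^{1+1/q}\to0$. Thresholding nevertheless recovers the support up to $S\approx\gamma^{-4/3}$, and this exponent is sharp. After refitting, the Breslow estimator is asymptotically normal with error of order $S^{1/4}/\sqrt n$, a rate that cannot be improved.

## 1 Introduction

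For the model of Cox (1972) with a fixed number of covariates, Andersen and Gill (1982) showed that the regression parameter and the cumulative baseline hazard can both be estimated at the rate $\sqrt n$.

For sparse parameters with $p\gg n$, penalized estimators were analysed by Bradic et al. (2011), Huang et al. (2013) and Kong and Nan (2014). The Dantzig selector of Candès and Tao (2007) was adapted to the model by Antoniadis et al. (2010) and Fujimori and Nishiyama (2016). Fujimori (2017) proposed to threshold it, refit, and insert the result in the Breslow estimator. That paper considers $S\ll n$ coefficients bounded away from zero, but its theorems keep $S$ fixed, as do those of Nishiyama (2026).

We ask what the three steps of this procedure do when $S$ grows and the coefficients do not shrink. Existing results with growing $S$ do not answer the question. Fang et al. (2017) assume a bounded linear predictor. Yu et al. (2021) assume that the compatibility factor $\kappa$ stays away from zero, whereas in our setting $\kappa^2=O(1/S)$. The bounds of Huang et al. (2013) allow small $\kappa$ but require $S\gamma/\kappa^2=O(1)$, so they stop at $S\approx(n/\log p)^{1/4}$.

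We describe the Dantzig selector and the Lasso up to $S\approx n/\log p$. Both are close to $c_n\beta_0$, where $c_n\in(0,1)$ solves
$$
\rho\{\psi(1)-\psi(c_n)\}=\gamma\|\beta_0\|_1. \tag{1}
$$
Here $\psi=\Gamma'/\Gamma$, and $\rho$ is the probability of observing a failure. The covariate distribution enters only through $\rho$. For $\gamma\approx\sqrt{\log p/n}$ we obtain the following boundaries, each sharp up to logarithms.

| Property of the Dantzig selector | Largest order of $S$ |
|---|---|
| $l_1$ consistency | $(n/\log p)^{1/4}$ |
| $l_2$ consistency | $(n/\log p)^{1/3}$ |
| $l_\infty$ consistency | $(n/\log p)^{1/2}$ |
| Selection by thresholding, for every design in our class | $(n/\log p)^{2/3}$ |

Throughout the last range, the refitted Breslow estimator behaves as if $\beta_0$ were known, with an effective sample size of order $n/\sqrt S$. These results concern time-independent log-concave covariates, not the bounded processes of Fujimori (2017). We have not optimized the logarithmic factors.

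The closest precedent that we know for (1) is in the Gaussian linear model. There Sun and Zhang (2010) observed that the penalized likelihood of Städler et al. (2010) biases the noise level by an amount governed by $\gamma\|\beta_0\|_1$. Estimation up to a scalar factor under elliptical designs is treated by Li and Duan (1989). For the Cox model, Ye et al. (2022) and Massa and Coolen (2024) describe scale distortions for Gaussian designs with $p\asymp n$ and bounded signal. Our proofs borrow the treatment of Lipschitz losses from van de Geer (2008), and the refit is expanded in the manner of Portnoy (1985).

Section 2 gives the assumptions and describes the risk sets. Section 3 treats the regression parameter, and Section 4 the baseline hazard.

We write $\|\cdot\|_q$ for the $l_q$ norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\ell=\log n$. The relation $x\lesssim y$ means $x\le Cy$. The relation $x\preceq y$ means $x\le\ell^ky$ for large $n$, and $x=\tilde O(y)$ means $|x|\preceq y$. The constants $C$ and $k$ depend only on the constant $K$ of Assumption 2.1. Asymptotic bounds on random quantities hold with probability tending to one.

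## 2 Preliminaries

### 2.1 Model setup

Let $(Z_i,T_i,C_i)$, $i\le n$, be i.i.d., with a law that may depend on $n$. Given $Z_i\in\mathbb R^p$, the survival time $T_i$ has hazard $\lambda_0(t)\exp(\beta_0^TZ_i)$. We take $\lambda_0>0$ and $\Lambda_0(t)=\int_0^t\lambda_0<\infty$, with $\Lambda_0(\infty)=\infty$. The censoring time $C_i\in(0,1]$ includes the end of the study. We observe $Z_i$, $X_i=T_i\wedge C_i$ and $D_i=1_{\{T_i\le C_i\}}$.

Put $Y_i(t)=1_{\{X_i\ge t\}}$, $\bar N(t)=\sum_iD_i1_{\{X_i\le t\}}$ and
$$
S_n^{(0)}(\beta,t)=\sum_jY_j(t)e^{\beta^TZ_j},\qquad
l_n(\beta)=\frac1n\sum_iD_i\{\beta^TZ_i-\log S_n^{(0)}(\beta,T_i)\}.
$$
The score is $U_n=\nabla l_n$. The support of $\beta_0$ is $T_0$, and $S=|T_0|$. Let $\rho=P(D_1=1)$ and $G(t)=P(C_1\ge t)$. Finally, set
$$
\eta_i=\beta_0^TZ_i,\qquad u_i=\log\Lambda_0(T_i),\qquad \epsilon_i=u_i+\eta_i.
$$
Then $\epsilon_i$ is independent of $Z_i$, and $P(\epsilon_i>z)=\exp(-e^z)$.

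### 2.2 Regularity conditions and the compatibility factor

**Assumption 2.1.** There is a constant $K\ge3$ such that:

(i) $K^{-1}\le|\beta_0^j|\le K$ for $j\in T_0$.

(ii) $Z_1$ has mean zero and density $e^{-V}$, where $V\in C^2(\mathbb R^p)$ and the eigenvalues of $\nabla^2V$ lie in $[K^{-1},K]$.

(iii) $C_1$ is independent of $(Z_1,T_1)$, $G(1)\ge K^{-1}$ and $\rho\ge K^{-1}$.

(iv) For a sufficiently large constant $k_0=k_0(K)$,
$$
\delta:=S^{-1/2}+\sqrt S\gamma+\gamma^{-1}\sqrt{\log p/n}\le\ell^{-k_0}.
$$

Condition (ii) includes all well-conditioned centred Gaussian designs. Up to logarithms, (iv) says that $\gamma$ exceeds the noise level and $1\ll S\ll\gamma^{-2}$. The exponents hidden in $\preceq$ below do not depend on $k_0$, so we choose $k_0$ to dominate all of them. In particular $\tilde O(\delta^{1/2})=o(1)$.

We make no assumption on the information matrix
$$
I=\int_0^1\{s^{(2)}-(s^{(1)})^{\otimes2}/s^{(0)}\}\,d\Lambda_0,\qquad s^{(k)}(t)=E[Y_1(t)e^{\eta_1}Z_1^{\otimes k}].
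$$
Its compatibility factor is defined by $\kappa^2=\inf S\,h^TIh/\|h_{T_0}\|_1^2$, the infimum being over $h\neq0$ with $\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1$. This factor necessarily degenerates.

**Proposition 2.2.** For any covariate law for which $I$ is defined, $\beta_0^TI\beta_0\le\pi^2/6$. Hence (i) implies $\kappa^2\le\pi^2K^2/(6S)$.

**Proof.** We have $\beta_0^TI\beta_0=\int_0^1\min_aE[Y_1(t)e^{\eta_1}(\eta_1-a)^2]\,d\Lambda_0(t)$. Take $a=\psi(1)-\log\Lambda_0(t)$, use $Y_1(t)\le1_{\{T_1\ge t\}}$, and substitute $x=e^{\eta_1}\Lambda_0(t)$. This gives the bound $\int_0^\infty e^{-x}\{\log x-\psi(1)\}^2dx=\pi^2/6$. For the second claim take $h=\beta_0$. ∎

We use the abbreviations
$$
\sigma=\|\beta_0\|_2\asymp\sqrt S,\qquad b=\gamma\|\beta_0\|_1,\qquad r=\sqrt S\gamma,\qquad \omega=\frac1{c_n\sigma}.
$$
Recall that $c^{-2}\le\psi'(c)\le c^{-2}+\pi^2/6$ and $\psi(1)-\psi(c)\le1/c$. Thus (1) gives
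$$
c_n^{-1}-1\asymp b,\qquad bc_n\le\rho,\qquad bc_n\omega=b/\sigma\asymp r,\qquad r\lesssim\omega\lesssim\delta. \tag{2}
$$

Let $f$ be the density of $\eta_1$. Put $\xi_j=Z_j-E[Z_j\mid\eta_j]$, and let $m(\eta_j)$ be the projection of $E[Z_j\mid\eta_j]$ on $\beta_0^\perp$.

**Lemma 2.3.**

(i) The density $f$ is log-concave, with $f(0)\asymp1/\sigma$, $f(z)\lesssim\sigma^{-1}e^{-z^2/(4K\sigma^2)}$ and $|(\log f)'(z)|\lesssim(|z|+\sigma)/\sigma^2$.

(ii) For $h\perp\beta_0$ and given $\eta_j$, the variable $h^T\xi_j$ has sub-Gaussian norm $\lesssim\|h\|_2$ and variance at least $\|h\|_2^2/K$.

(iii) The map $m$ is $K^2/\sigma$-Lipschitz. For 1-Lipschitz $F$, the function $E[F(h^T\xi_j)\mid\eta_j]$ of $\eta_j$ is $2K^2\|h\|_2/\sigma$-Lipschitz.

**Proof.** Write $Z_1=s\beta_0/\sigma+W$ with $W\perp\beta_0$. Given $s$, the potential of $W$ has Hessian between $K^{-1}$ and $K$. The Bakry–Émery criterion (see Ledoux, 2001) gives Gaussian concentration and the Poincaré inequality with constant $K$. Together with the Cramér–Rao inequality, this proves (ii).

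For 1-Lipschitz $F$ on $\beta_0^\perp$, the Poincaré inequality gives
$$
|\partial_sE[F(W)\mid s]|=|\operatorname{Cov}(F(W),\partial_sV\mid s)|\le K^2,
$$
which implies (iii).

The marginal potential of $s$ has second derivative $E[\partial_s^2V\mid s]-\operatorname{Var}(\partial_sV\mid s)\le K$. By Prékopa's theorem applied to $V-s^2/(2K)$, this second derivative is at least $K^{-1}$. The first derivative has mean zero and $E|s|\le\sqrt K$, so the first derivative is $O(1)$ at zero. This proves (i). ∎

We shall also use two concentration inequalities.

- *Talagrand's comparison inequality* (Talagrand, 2014, Chapter 2). Suppose that $X_x-X_y$ has sub-Gaussian norm at most $\|x-y\|_2$ for $x,y$ in a bounded set $\mathcal T\subset\mathbb R^d$. Then $\sup|X_x-X_y|\lesssim w(\mathcal T)+z\operatorname{diam}\mathcal T$ with probability at least $1-2e^{-z^2}$. Here $w(\mathcal T)=E\sup_{x\in\mathcal T}x^TN$, with $N$ standard Gaussian.
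- *The Hanson–Wright inequality* (Rudelson and Vershynin, 2013). Suppose that $x$ has independent centred coordinates of bounded sub-Gaussian norm. Then $|x^TAx-Ex^TAx|\lesssim\|A\|_F\sqrt z+\|A\|_{op}z$ with probability at least $1-2e^{-z}$.

### 2.3 The risk sets

Let $\mathcal G$ be the $\sigma$-field generated by all $(\eta_j,T_j,C_j)$. Given $\mathcal G$, the $\xi_j$ are independent and satisfy Lemma 2.3(ii). We work on the event, of probability tending to one, where
$$
|\eta_j|\lesssim\sigma\sqrt\ell,\qquad -3\ell\le\epsilon_j\le\log(3\ell)\qquad(j\le n). \tag{3}
$$

For a failure $i$ and $c>0$, define the probability weights
$$
w_{ij}=Y_j(T_i)e^{c\eta_j}/S_n^{(0)}(c\beta_0,T_i).
$$
We write $\langle\cdot\rangle_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ for moments over $j$ under these weights. Put $\zeta_{ij}=c(\eta_j-\langle\eta\rangle_i)$. On the risk set, $\zeta_{ij}=\log w_{ij}+\operatorname{Ent}(w_i)$, where the entropy lies in $[0,\ell]$. Hence
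$$
\zeta_{ij}\le\ell,\qquad \langle e^{|\zeta|/\ell}\rangle_i\le e\sum_jw_{ij}^{1-1/\ell}\le e^2. \tag{4}
$$
Define
$$
g(c)=\beta_0^TU_n(c\beta_0),\qquad a_j(c)=D_j-\sum_iD_iw_{ij},\qquad \Psi(c)=\frac1n\sum_ja_j(c)m(\eta_j).
$$
These quantities are $\mathcal G$-measurable, and $U_n(c\beta_0)=n^{-1}\sum_ja_j(c)Z_j$.

Fix a constant $L\ge2$, to be chosen in terms of $K$. Call the failure $i$ *good* if $nf(-u_i)\ge\ell^{L+4}$, and *bad* otherwise.

**Lemma 2.4.** The following hold uniformly in $c\in[c_n/L,L]$.

(i) There are $\tilde O(\sigma)$ bad failures.

(ii) For every good failure $i$,
$$
c(\langle\eta\rangle_i+u_i)=c\psi(c)+o(1),\qquad \operatorname{Var}_i\eta=(1+o(1))\psi'(c),\qquad w_{ij}\preceq\frac{c\,e^{-c(u_j-u_i)}}{nf(-u_i)}.
$$

(iii) Restricted to good rows, the matrices $(w_{ij})$ and $(w_{ij}\zeta_{ij})$ have absolute row sums, absolute column sums and operator norms $\tilde O(1)$. Their squared Frobenius norms are $\tilde O(\sigma)$. Moreover $\|a(c)\|_2\preceq\sqrt n$.

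(iv) We have $-g'(c)=(1+o(1))\rho\psi'(c)$, $|g(1)|\preceq n^{-1/2}$ and $\|\Psi(c)\|_2\le K^2|g(c)|/\sigma+\tilde O(n^{-1/2})$.

**Proof.** Fix $t\le1$ such that $u=\log\Lambda_0(t)$ is $O(\sigma\sqrt\ell)$, and put $z_j=\eta_j+u$. For $k=0,1,2$, let
$$
\Sigma_k=\sum_jY_j(t)(cz_j)^ke^{cz_j}1_{\{z_j\le\log(3\ell)\}}.
$$
Since $T_j\ge t$ is equivalent to $z_j\le\epsilon_j$, the last indicator is redundant under (3). We have
$$
E\Sigma_k=nG(t)\int_{-\infty}^{\log(3\ell)}(cz)^ke^{cz-e^z}f(z-u)\,dz
=\frac{nG(t)f(-u)}c\{c^{k+1}\Gamma^{(k)}(c)+o(1)\}. \tag{5}
$$
To see the second equality, substitute $y=cz$. By Lemma 2.3(i), the ratio $f(y/c-u)/f(-u)$ tends to one and is at most $\exp\{O(|y|\omega\sqrt\ell)\}$. So dominated convergence applies uniformly. The same calculation shows that $u_i$ has density $(1+o(1))f(-u)$ in this range. Markov's inequality then gives (i).

The summands of $\Sigma_k$ are bounded by $\ell^{L+1}$, and their absolute means sum to $O(nf(-u)/c)$. Suppose that $nf(-u)\ge\ell^{L+4}$. Then Bernstein's inequality shows that $\Sigma_k$ itself has the expansion (5), with probability at least $1-n^{-20}$. Apply this at $t=T_i$, conditionally on individual $i$, whose own summand is negligible. Take a union bound over $i$ and over a grid in $c$ of mesh $n^{-10}$. The interpolation error is negligible by (3). Since $c\Gamma(c)\asymp1$ and $z_j=\epsilon_j-(u_j-u_i)$, we obtain (ii).

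Cover the good values of $u$ by $\tilde O(\sigma)$ unit intervals. On each of them $f(-u)$ varies by a factor $1+o(1)$. By Chernoff's bound, the sum of $1/\{nf(-u_i)\}$ over the good failures in each interval is $O(1)$. Since $w_{ij}=0$ unless $u_j\ge u_i$, part (ii) bounds each column sum by $\tilde O(\sum_{k\ge0}ce^{-ck})=\tilde O(1)$. It also gives $\sum_{i\text{ good}}\max_jw_{ij}\preceq\sigma$, which bounds the squared Frobenius norm. The second matrix is handled by $w_{ij}|\zeta_{ij}|\le4\ell w_{ij}+n^{-2}$. Schur's test bounds the operator norms. The bad rows change $a(c)$ by $\tilde O(\sigma)$ in $l_1$ norm, and $\sigma\lesssim\sqrt n$. This proves (iii).

Next, $-g'(c)=n^{-1}\sum_iD_i\operatorname{Var}_i\eta$. By (4), a bad failure contributes $O(\ell^2/c^2)$ to the sum. So (i) and (ii) give the formula for $g'$.

Given the covariates, the past and the time of the next failure, the failing individual is drawn from the weights at $c=1$. Thus $ng(1)$ and $n\Psi(1)$ are sums of at most $n$ martingale differences, with conditional second moments $O(\ell^2)$. Hence $g(1)$ and $\|\Psi(1)\|_2$ are $\tilde O(n^{-1/2})$. Finally, the Lipschitz property of $m$ gives $\|\Psi'(c)\|_2\le K^2|g'(c)|/\sigma$. Integrating this from $1$ to $c$ completes (iv). ∎

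## 3 The estimator for the regression parameter

### 3.1 A deterministic bound for the Dantzig selector

Call $\beta$ *feasible* if $\|U_n(\beta)\|_\infty\le\gamma$. A Dantzig selector $\hat\beta_n$ is any feasible point of least $l_1$ norm. A Lasso estimator $\tilde\beta_n$ is any minimizer of
$$
Q(\beta)=-l_n(\beta)+\gamma\|\beta\|_1.
$$
Neither can be large, whatever the data are.

**Theorem 3.1.** For every right-censored sample with time-independent covariates and distinct failure times,
$$
\beta^TU_n(\beta)<1\qquad\text{for all }\beta\in\mathbb R^p.
$$
Both estimators exist, and $\|\hat\beta_n\|_1\le\|\tilde\beta_n\|_1<1/\gamma$.

**Proof.** Order the individuals so that the risk set of a failure $k$ is $\{k,\dots,n\}$. For every $k$, give this set probability weights proportional to $e^{\beta^TZ_j}$. Let $v_k$ be the weight of $k$, let $P_k$ be the exponential of the entropy, and put $\alpha_k=\log(v_kP_k)$. Then $n\beta^TU_n(\beta)=\sum_kD_k\alpha_k$.

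For $k<n$, the chain rule for entropy gives
$$
P_{k+1}=P_k(1-v_k)\exp\Big(\frac{v_k\alpha_k}{1-v_k}\Big)\ge P_k(1-v_k+v_k\alpha_k).
$$
Hence $P_k-P_{k+1}\le e^{\alpha_k}(1-\alpha_k)$. This also holds for $k=n$ with $P_{n+1}=0$.

For every real $\alpha$ we have $\alpha_+\le1-e^{\alpha-1}(1-\alpha)$. For $\alpha\ge0$ this is $(1-\alpha)(1-e^{\alpha-1})\ge0$, and for $\alpha<0$ it follows from $e^\alpha(1-\alpha)\le1$. Summing gives $\sum_k(\alpha_k)_+\le n-P_1/e<n$.

The Lasso exists because $l_n\le0$. Its optimality conditions show that it is feasible and that $\gamma\|\tilde\beta_n\|_1=\tilde\beta_n^TU_n(\tilde\beta_n)$. The remaining claims follow, since the feasible set is closed. ∎

The constant $1$ is optimal: take no censoring and $\beta^TZ_k=-k/\sqrt n$.

### 3.2 The shrinkage factor and $l_q$ consistency

**Theorem 3.2.** Under Assumption 2.1, there is a random $c_\circ=c_n+o_p(c_n(1-c_n))$ such that every Dantzig selector satisfies
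$$
\|\hat\beta_n-c_\circ\beta_0\|_2\preceq\sqrt S\gamma,\qquad \|\hat\beta_n-c_\circ\beta_0\|_1\preceq S\gamma.
$$
For every $q\in[1,\infty]$,
$$
\|\hat\beta_n-\beta_0\|_q=(1+o_p(1))(1-c_n)\|\beta_0\|_q\asymp S^{1/q}\min(1,\gamma S).
$$
In particular, $\hat\beta_n$ is $l_q$ consistent if and only if $\gamma S^{1+1/q}\to0$. The same statements hold for $\tilde\beta_n$.

The feasible set need not be convex. The main difficulty is to show that the selector cannot reduce its norm by shrinking further along $\beta_0$ and compensating with inactive coordinates. Part (iii) of the next lemma excludes this.

Write $\beta=c\beta_0+h$ with $h\perp\beta_0$, and let
$$
\mathcal K=\{\beta:\ c_n/L\le c\le Lc_n,\ \|h\|_2\le L,\ \gamma\|h\|_1\le L+1\}.
$$
Let $\hat w_i$ be the risk-set weights at $\beta$. In terms of the Kullback–Leibler divergence, put $B_i=\mathrm{KL}(w_i\|\hat w_i)$ and $B_i^*=B_i+\mathrm{KL}(\hat w_i\|w_i)$. Define
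$$
\begin{aligned}
B&=\frac1n\sum_iD_iB_i=l_n(c\beta_0)-l_n(\beta)+h^TU_n(c\beta_0),\\
B^*&=\frac1n\sum_iD_iB_i^*=h^T\{U_n(c\beta_0)-U_n(\beta)\},\\
R&=\frac1n\sum_iD_i\sum_j\hat w_{ij}\zeta_{ij}=c\{g(c)-\beta_0^TU_n(\beta)\}.
\end{aligned}
$$
Finally, set
$$
\Delta=\gamma\|h\|_1+\|h\|_2^2+r^2,\qquad \chi(y)=\min(y^2,|y|),\qquad \phi(y)=e^y-1-y.
$$

**Lemma 3.3.** There is $\kappa_0>0$, depending on $K$ but not on $L$, such that uniformly on $\mathcal K$:

(i) $|h^TU_n(c\beta_0)|\le K^2\|h\|_2|g(c)|/\sigma+\tilde O(\delta\Delta)$.

(ii) $B\ge\frac\rho2\log\{1+\kappa_0\chi(\|h\|_2)\}-\tilde O(\delta\Delta)$.

(iii) If $c\le1$, then $R\le B^*/10+\tilde O(\delta\Delta+\omega\|h\|_2)$.

(iv) If $\|h\|_2\le1/\ell$, then $-R\preceq B^*+\Delta+\omega\|h\|_2$.

**Proof.** Put $x_j=h^T\xi_j$ and $M=80\log\ell$, so that $e^M\preceq1$. We apply the probabilistic bounds below on a grid in $c$ of mesh $n^{-10}$. They extend to all $c$, because $\max_j|x_j|\le n$ on $\mathcal K$ and the $c$-derivatives of $w_{ij}$ and $w_{ij}\zeta_{ij}$ have absolute row sums $\tilde O(n)$.

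*Part (i).* We have $h^TU_n(c\beta_0)=h^T\Psi(c)+n^{-1}\sum_ja_j(c)x_j$. Conditional sub-Gaussianity gives
$$
\Big\|\frac1n\sum_ja_j(c)\xi_j\Big\|_\infty\preceq\sqrt{\log p/n}\le\delta\gamma.
$$
Now use Lemma 2.4(iv).

*A uniform deviation bound.* Let $d_i$ be the largest absolute deviation of
$$
\langle x\rangle_i,\qquad\langle\chi(x)\rangle_i,\qquad\langle\zeta e^{x\wedge M}\rangle_i
$$
from their conditional means given $\mathcal G$. We claim that
$$
\Big(\frac1n\sum_{i\text{ good}}d_i^2\Big)^{1/2}\preceq\delta\Delta. \tag{6}
$$
Each of the three deviation vectors has $l_2$ norm $\sup_{\|v\|_2\le1}X(v,h)$, where
$$
X(v,h)=\sum_j(A^Tv)_j\{F(x_j)-E[F(x_j)\mid\mathcal G]\}.
$$
Here $A$ is a matrix from Lemma 2.4(iii), and $F$ is $\tilde O(1)$-Lipschitz. On $\{\Delta\le s\}$, the increments of $X$ have conditional sub-Gaussian norm
$$
\preceq\sqrt s\,\|A^T(v-v')\|_2+\|h-h'\|_2.
$$
The set of points $(\sqrt sA^Tv,h)$ has diameter $\tilde O(\sqrt s)$. For $s\ge r^2$, its Gaussian width is
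$$
\lesssim\sqrt s\|A\|_F+\frac s\gamma\sqrt{\log p}\preceq\delta s\sqrt n.
$$
Talagrand's inequality, applied for the $O(\ell)$ relevant dyadic values of $s$, proves (6).

*Part (ii).* Put $\tilde m_{ij}=h^T\{m(\eta_j)-\langle m(\eta)\rangle_i\}$, so that $\hat w_{ij}\propto w_{ij}e^{x_j+\tilde m_{ij}}$. By Lemma 2.3(iii), (3) and (4),
$$
|\tilde m_{ij}|\lesssim\|h\|_2\min\{\omega(|\zeta_{ij}|+\ell),\sqrt\ell\}. \tag{7}
$$
We have $B_i=\log\{1+\langle\phi(x-\langle x\rangle_i+\tilde m)\rangle_i\}$. The inequalities $\phi\ge\chi/3$ and $\chi(y+y')\le4\chi(y)+4\chi(y')$ give
$$
e^{B_i}-1\ge\tfrac1{12}\langle\chi(x)\rangle_i-\langle x\rangle_i^2-\langle\tilde m^2\rangle_i.
$$
Lemma 2.3(ii) and the Paley–Zygmund inequality give $E[\chi(x_j)\mid\mathcal G]\ge24\kappa_0\chi(\|h\|_2)$ for some $\kappa_0=\kappa_0(K)$. Also $\langle\tilde m^2\rangle_i\preceq\omega^2\|h\|_2^2$. Therefore
$$
B_i\ge\log\{1+\kappa_0\chi(\|h\|_2)\}-d_i-d_i^2.
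$$
Sum over the good failures and use (6).

*Parts (iii) and (iv).* Write $R_i=\sum_j\hat w_{ij}\zeta_{ij}$. The identity
$$
R_i=\operatorname{Ent}(w_i)-\operatorname{Ent}(\hat w_i)-\mathrm{KL}(\hat w_i\|w_i)
$$
gives $-\ell-B_i^*\le R_i\le\ell$. This suffices for the failures that are bad or have $d_i>1$, since their number is $\tilde O(\sigma+n\delta\Delta)=\tilde O(n\delta\Delta)$.

For any other failure, Jensen's inequality gives $\langle e^{x+\tilde m}\rangle_i\ge e^{-1}$. Decompose
$$
R_i=\frac{\langle\zeta e^{x\wedge M}\rangle_i+\langle\zeta e^{x\wedge M}(e^{\tilde m}-1)\rangle_i}{\langle e^{x+\tilde m}\rangle_i}
+\sum_j\hat w_{ij}\zeta_{ij}(1-e^{M-x_j})_+. \tag{8}
$$
The conditional mean of $\langle\zeta e^{x\wedge M}\rangle_i$ is the covariance, under $w_i$, of $\zeta$ with an $\tilde O(\|h\|_2/\sigma)$-Lipschitz function of $\eta$. By (4), it is $\tilde O(\omega\|h\|_2)$. The second term of the numerator has the same bound, by (4) and (7). So the fraction in (8) is $\tilde O(d_i+\omega\|h\|_2)$.

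For the last sum in (8), let $\mathcal A_i$ be the set of $j$ at risk with $x_j>M$ and $|\tilde m_{ij}|\le1$. We show that
$$
\hat w_i(\mathcal A_i)\le4B_i^*/M. \tag{9}
$$
This is trivial if $B_i>M/4$. Otherwise, on $\mathcal A_i$,
$$
y_j:=\log(\hat w_{ij}/w_{ij})=x_j+\tilde m_{ij}-B_i-\langle x\rangle_i\ge M/2.
$$
Then (9) follows from $B_i^*=\sum_j(\hat w_{ij}-w_{ij})y_j$, whose terms are nonnegative.

Suppose that $c\le1$. Every $j$ at risk has $\eta_j+u_i\le\epsilon_j$. So (3) and Lemma 2.4(ii) give $\zeta_{ij}\le2\log\ell$. By (7), all positive terms of the last sum in (8) have $j\in\mathcal A_i$. That sum is therefore at most $8B_i^*(\log\ell)/M=B_i^*/10$. This proves (iii).

Suppose instead that $\|h\|_2\le1/\ell$. By (7), all nonzero terms of the sum have $j\in\mathcal A_i$. Use
$$
-\zeta_{ij}\le y_j+\log(1/\hat w_{ij}),\qquad \hat w_{ij}y_j\le(\hat w_{ij}-w_{ij})y_j+\hat w_{ij},
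$$
and $\hat w_{ij}\log(1/\hat w_{ij})\le3\ell\hat w_{ij}+n^{-2}$. The sum is then at least $-B_i^*-4\ell\hat w_i(\mathcal A_i)-1/n$. With (9), this proves (iv). ∎

**Proof of Theorem 3.2.** *Step 1: the scalar equation.* Lemma 2.4(iv) gives
$$
g(c)=(1+o(1))\rho\{\psi(1)-\psi(c)\}+o(b).
$$
Thus $g(1)<b<g(c_n/2)$, and $g(c_\circ)=b$ has a unique root $c_\circ\in(c_n/2,1)$. Moreover
$$
|c_\circ^{-1}-c_n^{-1}|\le|\psi(c_\circ)-\psi(c_n)|=o(b).
$$
By (2), this is the assertion about $c_\circ$.

Put $\beta^\circ=c_\circ\beta_0$ and $\theta=|c/c_\circ-1|$. On $\mathcal K$ we have $\rho/(2c^2)\le-g'(c)\lesssim c^{-2}$, so
$$
\rho\theta/2\le c|g(c)-b|\lesssim\theta. \tag{10}
$$
Lemma 3.3(i) becomes
$$
|h^TU_n(c\beta_0)|\le O((r+\omega\theta)\|h\|_2)+o(\Delta). \tag{11}
$$
The triangle inequality on $T_0$ gives
$$
\gamma\|\beta\|_1\ge cb+\gamma\|h\|_1-2r\|h\|_2. \tag{12}
$$
Integrating the lower bound on $-g'$ twice and using (12), we obtain
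$$
Q(\beta)-Q(\beta^\circ)\ge\frac\rho2\Big(\frac c{c_\circ}-1-\log\frac c{c_\circ}\Big)+B+\gamma\|h\|_1-2r\|h\|_2-h^TU_n(c\beta_0). \tag{13}
$$

*Step 2: localization.* Let $\beta$ be feasible with $\|\beta\|_1\le\|\tilde\beta_n\|_1$. This covers both estimators. Theorem 3.1 gives $\gamma\|\beta\|_1<1$ and $\gamma\|\beta^\circ\|_1=c_\circ g(c_\circ)<1$. Concavity and feasibility give $l_n(\beta^\circ)\le l_n(\beta)+\gamma\|\beta^\circ-\beta\|_1$. Hence $Q(\beta)\le Q(\beta^\circ)+2$.

By convexity, $Q\le Q(\beta^\circ)+2$ and $\gamma\|\cdot\|_1<1$ along the segment from $\beta^\circ$ to $\beta$. On this segment $\gamma\|h\|_1<1+|c|b$. So the segment can leave $\mathcal K$ only at a point where $c=c_n/L$, $c=Lc_n$ or $\|h\|_2=L$. By (11) and Lemma 3.3(ii), the right side of (13) exceeds $2$ at all such points if $L=L(K)$ is large enough. We fix such an $L$, and conclude that $\beta\in\mathcal K$.

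*Step 3: the Lasso.* At $\beta=\tilde\beta_n$, the left side of (13) is nonpositive. Therefore
$$
\theta^2+\|h\|_2^2+\gamma\|h\|_1\lesssim(r+\omega\theta)\|h\|_2+o(\Delta).
$$
This yields $\Delta\lesssim r^2$ and $\theta\lesssim r$. By (11) and feasibility, $B^*\lesssim r^2$.

The optimality conditions give
$$
c\beta_0^TU_n(\beta)=\gamma\|\beta\|_1-h^TU_n(\beta)\ge cb-2\gamma\|h\|_1.
$$
By Lemma 3.3(iv), $c\{b-g(c)\}\le2\gamma\|h\|_1-R\preceq\omega r$. If $c>c_\circ$, then (10) gives $\theta\preceq\omega r$. Since $bc_\circ\omega\asymp r$, in either case
$$
\gamma\|\tilde\beta_n\|_1\le c_\circ b+\tilde O(r^2). \tag{14}
$$

*Step 4: any point as in Step 2.* From (12) and (14),
$$
\gamma\|h\|_1+b(c-c_\circ)\preceq r\sqrt\Delta. \tag{15}
$$
Feasibility, (11) and Lemma 3.3(ii) give
$$
B^*\le\gamma\|h\|_1+O((r+\omega\theta)\|h\|_2)+o(\Delta),\qquad \|h\|_2^2\lesssim B^*+o(\Delta). \tag{16}
$$

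If $c\ge c_\circ$, then (15) gives $\gamma\|h\|_1\preceq r\sqrt\Delta$ and $\theta\preceq\omega\sqrt\Delta$.

If $c<c_\circ$, feasibility gives $\beta_0^TU_n(\beta)\le b$, so $\rho\theta/2\le R$ by (10). Apply Lemma 3.3(iii) and (16), and absorb the term $\omega\theta\|h\|_2=o(\theta)$. We obtain
$$
\rho\theta/3\le\gamma\|h\|_1/10+o(\Delta)+\tilde O(\omega\|h\|_2).
$$
Since $bc_\circ\le(1+o(1))\rho$ and $bc_\circ\omega\asymp r$, it follows that
$$
b(c_\circ-c)\le\gamma\|h\|_1/3+o(\Delta)+\tilde O(r\|h\|_2).
$$
Insert this in (15).

In both cases, $\omega\theta\|h\|_2=o(\Delta)$ and $\gamma\|h\|_1\le o(\Delta)+\tilde O(r\sqrt\Delta)$. By (16), $\|h\|_2^2$ satisfies the latter bound too. Hence
$$
\Delta\preceq r^2,\qquad B^*\preceq r^2,\qquad\theta\preceq\omega r. \tag{17}
$$
Thus $\|\beta-\beta^\circ\|_2\le\theta c_\circ\sigma+\|h\|_2\preceq r$ and $\gamma\|\beta-\beta^\circ\|_1\le\theta c_\circ b+\gamma\|h\|_1\preceq r^2$.

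Interpolation gives $\|\beta-\beta^\circ\|_q\preceq rS^{1/q}$. This is negligible beside $(1-c_n)\|\beta_0\|_q\asymp S^{1/q}\min(1,\gamma S)$, because $r\le\delta\min(1,\gamma S)$. ∎

### 3.3 Variable selection by the Dantzig selector

Put $\hat T_n(\tau)=\{j:|\hat\beta_n^j|>\tau\}$. Fujimori (2017) takes $\tau=\gamma$. By Theorem 3.2, the active coefficients are now estimated at size $\min\{1,(\gamma S)^{-1}\}$, while the inactive ones are $\tilde O(\sqrt S\gamma)$. These sizes meet at $\gamma^{1/3}$ when $S=\gamma^{-4/3}$.

**Theorem 3.4.** Let Assumption 2.1 hold.

(i) Suppose that
$$
S\gamma^{4/3}\le\ell^{-k_0}. \tag{18}
$$
Then $P(\hat T_n(\gamma^{1/3})=T_0)\to1$.

(ii) Fix $k\notin T_0$. Let $Z_i^j$ for $j\ne k$ and $\nu_i$ be independent standard normal variables, and put $Z_i^k=\eta_i/\sigma+\nu_i$. This design satisfies Assumption 2.1(ii), and
$$
\sqrt S\gamma\preceq|\hat\beta_n^k|.
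$$
In particular, $P(\hat T_n(\gamma)=T_0)\to0$. If $S\gamma^{4/3}\ge\ell^{k_0}$, then with probability tending to one no threshold $\tau$ gives $\hat T_n(\tau)=T_0$.

**Proof.** For (i), we have $r/\gamma^{1/3}=(S\gamma^{4/3})^{1/2}$ and $\gamma^{1/3}/c_n\asymp\gamma^{1/3}+S\gamma^{4/3}$. Apply Theorem 3.2.

In (ii), the eigenvalues of the covariance matrix are $1$ and $(3\pm\sqrt5)/2$. Write $\hat\beta_n=c\beta_0+h$. By (17) and $1-c_\circ\asymp bc_n\asymp r/\omega$, we have $c\le1$. Then (10), (17) and Lemma 3.3(iii) give $\beta_0^TU_n(\hat\beta_n)\ge b/2$.

Let $v=e_k-\beta_0/\sigma$, where $e_k$ is the $k$-th unit vector, so that $v^TZ_j=\nu_j$. Feasibility gives
$$
|v^TU_n(\hat\beta_n)|\ge b/(2\sigma)-\gamma\gtrsim r. \tag{19}
$$

We bound the same quantity by expanding at $\beta^\circ$, with $w_i$ now the weights at $c_\circ$. Any probability weights $\hat w_{ij}=w_{ij}e^{y_j}$ satisfy the identities
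$$
\sum_j(\hat w_{ij}-w_{ij})\nu_j=\operatorname{Cov}_i(\nu,y)+\langle\phi(y)(\nu-\langle\nu\rangle_i)\rangle_i,\qquad \langle\phi(y)\rangle_i=\mathrm{KL}(w_i\|\hat w_i). \tag{20}
$$
Put $d=\hat\beta_n-\beta^\circ$. The sum of these divergences over failures, divided by $n$, is at most
$$
d^T\{U_n(\beta^\circ)-U_n(\hat\beta_n)\}\le|c-c_\circ|b+|h^TU_n(\beta^\circ)|+\gamma\|d\|_1\preceq r^2.
$$
Let $H=\sum_iD_i\{\operatorname{diag}(w_i)-w_iw_i^T\}$, and let $Z'$ be the design matrix with $\nu$ subtracted from column $k$. Since $\max_j|\nu_j|\preceq1$,
$$
v^TU_n(\hat\beta_n)=\frac1n\nu^Ta(c_\circ)-\frac1n\nu^THZ'd-\frac1n\nu^TH\nu\,\hat\beta_n^k+\tilde O(r^2).
$$

The vector $\nu$ is independent of $(a(c_\circ),H,Z')$. So the first term is $\tilde O(n^{-1/2})$. For each column $z$ of $Z'$, separating good and bad failures gives
$$
\|Hz\|_2\preceq\|z\|_2+\sigma\|z\|_\infty\preceq\sqrt n,
$$
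since $S\log p\le n$. Hence the second term is $\tilde O(\sqrt{\log p/n}\,\|d\|_1)=\tilde O(r^2)$. The third is $\tilde O(|\hat\beta_n^k|)$. Comparison with (19) proves $r\preceq|\hat\beta_n^k|$.

Finally, Theorem 3.1 gives $\min_{j\in T_0}|\hat\beta_n^j|<1/(S\gamma)=r(S\gamma^{4/3})^{-3/2}$. If $S\gamma^{4/3}\ge\ell^{k_0}$, this is smaller than $|\hat\beta_n^k|$. ∎

### 3.4 The maximum partial likelihood estimator after selection

Let $\hat\beta_n^{(2)}$ maximize $l_n$ over vectors supported on $\hat T_n(\gamma^{1/3})$. Write $\hat\beta_n^{(2)}=\hat c\beta_0+\hat h$ with $\hat h\perp\beta_0$. Refitting removes the shrinkage.

**Theorem 3.5.** Under Assumption 2.1 and (18), $\hat\beta_n^{(2)}$ exists and is unique with probability tending to one, and
$$
|\hat c-1|\preceq n^{-1/2}+S/n,\qquad\|\hat h\|_2\preceq\sqrt{S/n}.
$$
In particular, $\|\hat\beta_n^{(2)}-\beta_0\|_2\to^p0$. If also $S\le\sqrt n\,\ell^{-k_0}$, then $\sqrt{n\rho}(\hat c-1)\to^dN(0,6/\pi^2)$.

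**Proof.** By Theorem 3.4 we may fit on $T_0$. Since $n\gamma^2\ge1$, condition (18) gives $S^{3/2}/n\le\ell^{-k_0}$. From now on all weights $w_i$ are taken at $c=1$, including those in $a$ and $H$.

Let $\Pi$ be the orthogonal projection on $\{h\perp\beta_0:h_{T_0^c}=0\}$, identified with $\mathbb R^{S-1}$. We use the parameter $\vartheta=(c-1,h)$ and the covariates $\mathsf Z_j=\mu_j+\xi_j'$, where
$$
\mu_j=(\eta_j,\Pi m(\eta_j)),\qquad\xi_j'=(0,\Pi\xi_j).
$$
Both vectors have norm $\tilde O(\sqrt S)$. Let $\mathsf U(\vartheta)$ be the score and $\mathsf J=n^{-1}\sum_{j,k}H_{jk}\mathsf Z_j\mathsf Z_k^T$ the observed information at zero.

The column sum $\sum_iD_iw_{ij}$, including bad failures, equals $\int Y_je^{\eta_j}\,d\bar N/S_n^{(0)}(\beta_0,\cdot)$. This process has jumps at most $1$ and compensator at most $e^{\epsilon_j}\le3\ell$. The exponential supermartingale inequality bounds all these sums by $8\ell$. Thus $\|H\|_{op}+\|a\|_\infty\preceq1$. By Lemma 2.4(iv),
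$$
\mathsf U(0)=\mathsf U_0+\frac1n\sum_ja_j\xi_j',\qquad \|\mathsf U_0\|_2\preceq n^{-1/2}, \tag{21}
$$
where $\mathsf U_0$ is $\mathcal G$-measurable.

Put
$$
\bar{\mathsf J}=E[\mathsf J\mid\mathcal G]=\frac1n\sum_iD_i\operatorname{Cov}_i(\mu)+\frac1n\sum_jH_{jj}\operatorname{Cov}(\xi_j'\mid\mathcal G).
$$
By Lemma 2.3(iii), the first matrix is $\operatorname{diag}(|g'(1)|,0)+O(1/\sigma)$ in operator norm. Lemma 2.4 gives $\operatorname{tr}H=(1+o(1))n\rho$. So, by Lemma 2.3(ii), all eigenvalues of $\bar{\mathsf J}$ are of order one.

For a fixed unit vector $v$, the quantity $nv^T(\mathsf J-\bar{\mathsf J})v$ is the sum of a centred quadratic form and a linear form in the variables $v^T\xi_j'$. The quadratic form has $\|H\|_F\preceq\sqrt n$. The coefficients of the linear form have norm at most $2(n\|H\|_{op}\,v^T\bar{\mathsf J}v)^{1/2}\preceq\sqrt n$. The Hanson–Wright inequality, the sub-Gaussian bound and a $1/4$-net of the sphere give
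$$
\|\mathsf J-\bar{\mathsf J}\|_{op}\preceq\sqrt{S/n}.
$$

Let $\vartheta_1=\bar{\mathsf J}^{-1}\mathsf U(0)$. By (21), $\|\vartheta_1\|_2$ and $\max_j|\mu_j^T\vartheta_1|$ are $\tilde O(\sqrt{S/n})$. In $\xi_j'^T\vartheta_1$, the $j$-th summand of (21) contributes $\tilde O(S/n)$. The rest of (21) has norm $\tilde O(\sqrt{S/n})$ and is conditionally independent of $\xi_j'$. Therefore
$$
\max_j|\mathsf Z_j^T\vartheta_1|\preceq\sqrt{S/n}. \tag{22}
$$

Apply (20) with $\nu_j=v^T\mathsf Z_j$, for any unit vector $v$. By (22) and the Cauchy–Schwarz inequality, the averaged remainder is $\tilde O(S/n)(v^T\mathsf Jv)^{1/2}$. Hence
$$
\|\mathsf U(\vartheta_1)\|_2\le\|(\bar{\mathsf J}-\mathsf J)\vartheta_1\|_2+\tilde O(S/n)\preceq S/n.
$$
On a ball of radius $\tilde O(S/n)$ about $\vartheta_1$, we have $\max_j|\mathsf Z_j^T\vartheta|=o(1)$. The observed information there is therefore at least $\mathsf J/2$. By concavity, there is a unique maximizer $\hat\vartheta$, and
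$$
\hat\vartheta=\vartheta_1+\vartheta_2,\qquad\|\vartheta_2\|_2\preceq S/n,\qquad\max_j|\mathsf Z_j^T\hat\vartheta|=o(1). \tag{23}
$$

This proves the bound on $\hat h$. By the form of $\bar{\mathsf J}$ and (21), the first coordinate satisfies
$$
\hat c-1=\frac{g(1)}{|g'(1)|}+\tilde O\Big(\frac1{\sigma\sqrt n}+\frac Sn\Big),
$$
which proves the bound on $\hat c$. The conditional variances of the martingale $ng(1)$ sum to $n|g'(1)|=(1+o(1))n\rho\pi^2/6$. Its conditional third absolute moments are $O(\ell^3)$ by (4). The martingale central limit theorem gives the last assertion. ∎

## 4 The estimator for the cumulative baseline hazard function

In this section $\lambda_0$ and $G$ do not depend on $n$. The Breslow estimator is
$$
\hat\Lambda(t)=\int_0^t\frac{d\bar N(s)}{S_n^{(0)}(\hat\beta_n^{(2)},s)}.
$$
A fixed time interval away from zero contains only a fraction of order $S^{-1/2}$ of the failures. The effective sample size is accordingly
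$$
n_*=nf(0)\asymp n/\sqrt S.
$$

**Theorem 4.1.** Let Assumption 2.1 and (18) hold.

(i) The process $\sqrt{n_*}(\hat\Lambda-\Lambda_0)$ converges weakly in $D[0,1]$ to a continuous centred Gaussian martingale $W$ with variance function
$$
v(t)=\int_0^t\frac{\Lambda_0(s)}{G(s)}\,d\Lambda_0(s).
$$

(ii) For every $t\in(0,1]$,
$$
\{\hat\Lambda(t)-\Lambda_0(t)\}\Big(\int_0^t\frac{d\bar N(s)}{S_n^{(0)}(\hat\beta_n^{(2)},s)^2}\Big)^{-1/2}\to^dN(0,1).
$$

(iii) Fix $t\in(0,1]$. Even if $\beta_0$ is known, no estimator of the cumulative baseline hazard at $t$ has error $o_p(n_*^{-1/2})$ under both $\lambda_0$ and $\lambda_0(1+n_*^{-1/2}1_{(t/2,t]})$.

**Proof.** Let $\tilde\Lambda$ be the Breslow estimator computed at $\beta_0$. We decompose
$$
\sqrt{n_*}(\hat\Lambda-\Lambda_0)=\underbrace{\sqrt{n_*}(\hat\Lambda-\tilde\Lambda)}_{(I)}+\underbrace{\sqrt{n_*}(\tilde\Lambda-\Lambda_0)}_{(II)}.
$$

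*The term $(II)$.* For fixed $t>0$, formula (5) and the concentration bound following it give
$$
S_n^{(0)}(\beta_0,t)/n_*\to^pG(t)/\Lambda_0(t).
$$
In particular, the risk set at time $1$ is nonempty with probability tending to one. On that event $(II)$ coincides with a local martingale whose predictable variation is $\int_0^tn_*\,d\Lambda_0/S_n^{(0)}(\beta_0,\cdot)$. The integrand is nondecreasing in time and $O_p(1)$ at time $1$, so the integral converges to $v(t)$. The jumps are uniformly $O_p(n_*^{-1/2})$. Rebolledo's theorem (Andersen and Gill, 1982, Appendix I) gives $(II)\to^dW$. The optional variation has the same limit $v$.

*The term $(I)$.* Writing $\tilde\Lambda\{T_i\}$ for the jump at $T_i$, we have
$$
\hat\Lambda(t)-\tilde\Lambda(t)=\sum_{i:\,D_i=1,\,T_i\le t}\tilde\Lambda\{T_i\}\big(\langle e^{\mathsf Z^T\hat\vartheta}\rangle_i^{-1}-1\big).
$$
By (23), the last factor is $O(|\langle\mathsf Z^T\hat\vartheta\rangle_i|+\langle(\mathsf Z^T\hat\vartheta)^2\rangle_i)$ and is uniformly $o(1)$. The failures with $\Lambda_0(T_i)<1/n$ contribute $O_p(1/n)$, because $E\tilde\Lambda\le\Lambda_0$.

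Every other failure has $|u_i|\le\ell$ and is good. Lemma 2.4(ii) gives $\max_jw_{ij}\preceq\sigma/n$. It also gives $\langle\|\mu\|_2^2\rangle_i\preceq1$, since $Em(\eta_1)=0$ implies $\|m(\eta)\|_2\lesssim1+|\eta|/\sigma$. The Hanson–Wright inequality and a net give, uniformly in these failures,
$$
\|\langle\xi'\xi'^T\rangle_i\|_{op}\preceq1+S\sigma/n\lesssim1.
$$
Thus $\langle(\mathsf Z^T\vartheta_2)^2\rangle_i\preceq(S/n)^2$. By (22), also $\langle(\mathsf Z^T\vartheta_1)^2\rangle_i\preceq S/n$.

It remains to bound
$$
\langle\mathsf Z^T\vartheta_1\rangle_i=\langle\mu\rangle_i^T\vartheta_1+\langle\xi'\rangle_i^T\bar{\mathsf J}^{-1}\mathsf U_0+\frac1n\sum_{j,k}w_{ij}a_k\,\xi_j'^T\bar{\mathsf J}^{-1}\xi_k'.
$$
Given $\mathcal G$, the first two terms have absolute mean $\tilde O(n^{-1/2})$. The diagonal of the double sum has absolute mean $\tilde O(S/n)$. Its off-diagonal part has second moment
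$$
\lesssim S\|w_i\|_2^2\|a\|_2^2/n^2\preceq S\sigma/n^2\lesssim(S/n)^2.
$$
The jumps of $\tilde\Lambda$ are $\mathcal G$-measurable and have sum $O_p(1)$. So the conditional Markov inequality gives
$$
\sup_{t\le1}|\hat\Lambda(t)-\tilde\Lambda(t)|\preceq n^{-1/2}+S/n.
$$
Consequently $\sup_t|(I)|\preceq S^{-1/4}+(S^{3/2}/n)^{1/2}$, which tends to zero even after the logarithmic factor. This proves (i).

By (23), $S_n^{(0)}(\hat\beta_n^{(2)},t)/S_n^{(0)}(\beta_0,t)\to^p1$ uniformly in $t$. Hence (ii) follows from the convergence of the optional variation.

For (iii), put $\alpha=n_*^{-1/2}$. The Kullback–Leibler divergence between the two laws of the sample is
$$
\{\alpha-\log(1+\alpha)\}\,E[\bar N(t)-\bar N(t/2)]=O(\alpha^2n_*)=O(1).
$$
So no test distinguishes them with vanishing error probabilities. The two cumulative hazards differ at $t$ by $\alpha\{\Lambda_0(t)-\Lambda_0(t/2)\}$. An estimator with error $o_p(\alpha)$ under both would provide such a test. ∎

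With censoring only at time $1$, we have $v=\Lambda_0^2/2$. On the time scale $u=\log\Lambda_0(t)$, the limiting relative error $W/\Lambda_0$ is then a stationary Ornstein–Uhlenbeck process with covariance $\frac12e^{-|u-u'|}$, for every design satisfying Assumption 2.1. The additional term caused by estimating $\beta_0$, which appears for fixed $S$ in Andersen and Gill (1982) and Fujimori (2017), is absent.
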